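# Auditing Unknown Software Vendors: the Role of Stake and Urgency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A liability waiver rewards a software vendor for passing a security audit, and one audit must serve a whole industry. Huang, Biczók and Liu modeled such audits as repeated tests with irreversible investment between attempts, and optimized special audits for a single known vendor. We study the design problem for any finite population in which revenue, linear cost, discount factor and outside option are private and arbitrarily correlated. The auditor commits to its rule, may use arbitrarily accurate tests, and maximizes the participants' expected discounted investment.

The answer is expressed through two indices of a vendor: its *stake* (aversion to rejection) and its *urgency* (aversion to delay). Let $\Gamma$ be the most a regulator could obtain if it observed both within a factor of two and had to impose a security requirement nondecreasing in both. An explicit audit, computable by a minimum cut, obtains $\Gamma/27$. No monotone audit, meaning one in which more investment never delays approval, obtains more than $25\Gamma$. If all discount factors have the form $1-2^{-d}$, no audit obtains more than $6\Gamma$. Up to constants, repeating one test screens urgency alone, and a test without retakes screens stake alone. Hence, when participation is mandatory, one repeated test is within a universal constant of every monotone audit. When it is voluntary, audits with any fixed number of steps can lose an unbounded factor.

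## I. Introduction

Most of the harm caused by insecure software falls on its users, so vendors invest too little in security [2]. One proposed remedy makes vendors liable and then waives the liability of those who pass an audit. The regulator running such a program does not know what the waiver is worth to each vendor. A demanding audit drives some vendors away, while a lenient one gives the waiver cheaply to vendors who would have invested far more. If the audit is free, rejection and delay are the only instruments for telling them apart.

Huang, Biczók and Liu [1] introduced the model used here. A vendor is tested until it passes, may add to its investment after each failure, and earns nothing while it waits. They characterize its response to a static audit, which repeats one test, and examine how participation varies with risk aversion. For a known vendor and truncated linear tests, they show that a two-step audit can induce more investment than a static one. They also approximate the vendor's utility under a general audit by truncation, with an error bound that deteriorates as the vendor becomes patient. It remains to determine which audit to announce to a population of unknown vendors, and whether it needs to be dynamic.

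Related work on strategic testing takes the quality being tested as fixed [3], [4]. Our problem is closer to multidimensional screening, with investment in the place of payment. Yang [5] shows that delay is unprofitable when higher values go with greater patience, and Deng et al. [6] study pricing for a buyer whose discounting is known. Release dates are ordered goods, as in the FedEx problem [7]. For totally ordered goods, Chawla et al. [8] prove that item pricing is a 5.4-approximation to the best *buy-many* mechanism. Without such a restriction, simple mechanisms guarantee no positive fraction of the optimum under correlation [9], [10]. These results do not cover audits, in which retakes are free, investment can be made in installments, and the outside option is private.

Our main findings, for linear costs and freely chosen tests, are as follows.

- **The audit design problem reduces to choosing a standard that is monotone in stake and urgency.** We construct an audit within a universal constant of every monotone audit, a class that contains all audits of [1]. It is within a constant of every audit when the discount factors lie on a dyadic grid. One of these two hypotheses is needed (Section IV).
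- **A mandatory audit can be static.** One repeated test is within a universal constant of every monotone audit, whatever the joint distribution of revenue, cost and patience (Section IV).
- **A voluntary audit may need many steps.** Let $H$ be the ratio of the largest to the smallest willingness to invest. For every fixed $k$, the worst-case loss of $k$-step audits is a factor $\Theta(\log H)$. Monotone audits lose a factor $\Theta(\log\log H)$ against the best standard. With $n$ types, a two-step audit is within $2\sqrt n$ of every audit (Section V).

Section II presents the model, and Section III compares the responses of different vendors to one audit. Section IV proves the main theorem. Section V examines restricted dynamic audits, and Section VI concludes. Two longer proofs are in the appendix.

## II. Model and Preliminaries

### A. Problem Description

*The Vendor.* A vendor has revenue $R>0$, marginal investment cost $c>0$, discount factor $\alpha\in[0,1)$ and outside utility $U^{\rm out}\in[0,R)$. Under a voluntary audit, $U^{\rm out}$ is its best payoff from selling without the waiver, net of its risk-adjusted liability. Under a *mandatory* audit, $U^{\rm out}=0$. We write $\rho=1-\alpha$.

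A participant learns only whether it has passed. Its strategy is therefore a nondecreasing path $x=(x_0,x_1,\dots)$ of cumulative investments, with $x_{-1}=0$. Test $t$ follows investment $x_t$, and $\tau\in\{0,1,\dots,\infty\}$ is the first test passed. Quitting can be ignored, since continuing without further investment is free. Let $S_t(x)=\mathbb P(\tau\ge t)$. The discounted waiting time and the discounted investment are

$$N_\alpha(x)=\sum_{t\ge0}\alpha^tS_{t+1}(x),\qquad M_\alpha(x)=\sum_{t\ge0}\alpha^tS_t(x)(x_t-x_{t-1}).$$

The vendor's utility is $U=R\,\mathbb E\alpha^\tau-cM_\alpha$, where $\mathbb E\alpha^\tau=1-\rho N_\alpha$. Define its *capacity* $w$, *stake* $a$ and *urgency* $b$ by

$$w=\frac{R-U^{\rm out}}c,\qquad a=\frac R{R-U^{\rm out}},\qquad b=\rho a.$$

Then

$$U-U^{\rm out}=cw\,\big(1-bN_\alpha(x)-M_\alpha(x)/w\big).\tag{1}$$

The capacity is the most the vendor would invest for an immediate waiver. In units of capacity, permanent rejection costs it $a$, and one period of delay costs it $b$. A *type* is a triple $(w,a,b)$ with $w>0$, $a\ge1$ and $0<b\le a$. Mandatory participation means $a=1$.

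*The Auditor.* An *audit* is a family $1=S_0\ge S_1\ge\cdots\ge0$ in which $S_t$ depends only on $x_0,\dots,x_{t-1}$. This allows noise, correlation between tests and memory of past scores. We assume that $fN_\alpha+M_\alpha$ attains its minimum for all $f>0$ and all $\alpha$, as it does in every audit constructed below. We distinguish the following classes.

- An audit is *monotone* if every $S_t$ is coordinatewise nonincreasing in $x$.
- A *test sequence* has $S_t=\prod_{u<t}(1-p_u(x_u))$, with each $p_u$ nondecreasing and right-continuous. Test sequences are monotone and include the dynamic audits of [1].
- A test sequence is *$k$-step* if $p_t=p_{k-1}$ for all $t\ge k$. It is *static* if it is 1-step, and *one-shot* if $p_t\equiv0$ for all $t\ge1$.

A *population* is a finite set of types with positive weights, and $\langle\cdot\rangle$ denotes the weighted sum. Put $H=\max w/\min w$. The population is *dyadic* if every $\rho$ belongs to $\{1,\frac12,\frac14,\dots\}$. The auditor announces one audit $A$ to all types and obtains

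$$I(A)=\big\langle M\cdot\mathbf 1\{\text{the vendor participates}\}\big\rangle,$$

where $M$ is the discounted investment of an optimal path. As in [1], ties are resolved in the auditor's favor. Let $I_{\rm stat}$ and $I_{\rm one}$ be the suprema of $I$ over static and one-shot audits.

The objective in [1] is the initial investment $x_0$. We always have $x_0\le M$, with equality in our constructions, so all our results also hold for that objective.

### B. Preliminaries

Define

$$C(f,\alpha)=\min_x\,[fN_\alpha(x)+M_\alpha(x)],\qquad K(z;a,b)=\frac{C(bz,\,1-b/a)}z.$$

By (1), a vendor participates exactly when $K(w;a,b)\le1$. We write $\varphi(y)$ for the value of $bN_\alpha$ on the constant path $y$.

The following lemma is essentially Theorem 1 of [1]. We include a proof that allows discontinuous tests.

**Lemma 1.** *Under a static audit with test $p$, put $s=(1-p)/p\in[0,\infty]$. Then*

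$$\varphi(y)=\frac{bs(y)}{1+bs(y)/a},\tag{2}$$

*read as $a$ when $s(y)=\infty$. For every path $x$, the pair $(bN_\alpha,M_\alpha)$ is a convex combination of the pairs $(\varphi(x_t),x_t)$. Thus, for every optimal path, some optimal constant path invests at least as much.*

*Proof.* The weights $\omega_t=\alpha^tS_t-\alpha^{t+1}S_{t+1}=\alpha^tS_t(\rho+\alpha p(x_t))$ sum to one. Exchanging the order of summation gives $M_\alpha=\sum_t\omega_tx_t$. Also,

$$b\alpha^tS_{t+1}=\omega_t\,\frac{b(1-p(x_t))}{\rho+\alpha p(x_t)},$$

and the last fraction equals (2) at $y=x_t$. ∎

Suppose an audit is static or depends only on $x_0$, so that constant paths suffice. A vendor then participates and invests at least $y^*$ whenever

$$\varphi(y^*)+\frac{y^*}w\le1\quad\text{and}\quad\varphi(y)-\varphi(y^*)\ge\frac{y^*}w\ \text{ for all }y<y^*.\tag{3}$$

## III. Comparing Vendors Under Audit

We do not solve the vendor's problem under a general audit. Instead, we let a patient vendor imitate an impatient one and stop investing at a random time.

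For $\alpha<\alpha'$, let $T$ satisfy $\mathbb P(T\ge t)=(\alpha/\alpha')^t$, and put $x^T_t=x_{\min(t,T)}$. Since $S_t$ depends only on the past,

$$\mathbb E\,M_{\alpha'}(x^T)=M_\alpha(x).\tag{4}$$

### A. Comparing Costs

**Lemma 2.** *For every audit, all $f,\theta>0$ and all $\alpha\le\alpha'$,*

$$C(f,\alpha)\le C(f,\alpha'),\qquad C\big((1-\alpha')\theta,\alpha'\big)\le C\big((1-\alpha)\theta,\alpha\big).$$

*Consequently, $K(z;a,b)$ is nondecreasing in $a$ and in $b$. It is also nonincreasing in $z$, and $K(z;2a,2b)\le2K(z;a,b)$.*

*Proof.* The first inequality holds because $N_\alpha$ and $M_\alpha$ are nondecreasing in $\alpha$. For the second, assume $\alpha<\alpha'$ and note that $(1-\alpha)\theta N_\alpha=\theta(1-\mathbb E\alpha^\tau)$. Let $x$ be optimal on the right-hand side. Under the random path $x^T$,

$$\mathbb E(\alpha')^\tau\ge\sum_t(\alpha')^t\,\mathbb P(T\ge t)\big(S_t(x)-S_{t+1}(x)\big).$$

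This sum is $\mathbb E\alpha^\tau$ under $x$. Together with (4), it gives the second inequality.

Raising $a$ with $b,z$ fixed raises $\alpha$ and fixes $f=bz$. Raising $b$ with $a,z$ fixed lowers $\alpha$ and fixes $\theta=az$. The last two claims follow from $K=\min_x[bN_\alpha+M_\alpha/z]$. ∎

### B. Comparing Investments

**Lemma 3.** *Let $x$ attain $C(f,\alpha)$ and let $x'$ attain $C(f',\alpha')$, where $f'>f$. Put $M=M_\alpha(x)$ and $M'=M_{\alpha'}(x')$.*

*(i) If $\alpha'=\alpha$, then $M'\ge M$.*

*(ii) If $\alpha'>\alpha$ and the audit is monotone, then $M'\ge(1-f/f')M$.*

*Proof.* Let $D=N_\alpha(x')-N_\alpha(x)$. Optimality of $x$ gives

$$M-M'\le M-M_\alpha(x')\le fD.\tag{5}$$

In case (i), optimality of $x'$ gives $f'D\le M-M'$. Hence $D\le0$, and (5) proves the claim.

In case (ii), let $y$ be the pointwise maximum of $x'$ and $x^T$. Each increment of $y$ is at most the sum of the corresponding increments of these two paths. By monotonicity, $S_t(y)\le\min\{S_t(x'),S_t(x^T)\}$. Therefore

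$$M_{\alpha'}(y)\le M'+M_{\alpha'}(x^T),$$

$$N_{\alpha'}(x')-N_{\alpha'}(y)\ge\sum_{t\le T}(\alpha')^t\big(S_{t+1}(x')-S_{t+1}(x)\big).$$

The last sum has expectation $D$. Since $x'$ is no worse than $y$, taking expectations and using (4) gives $f'D\le M$. Substituting this in (5) finishes the proof. ∎

### C. From Costs to Requirements

The next lemma turns a cost curve into a random investment requirement. It uses the familiar representation of a one-dimensional mechanism by a random price [11]. Integrating over scales in this way is related to the argument of [12], also used in [8].

**Lemma 4.** *Let $\kappa(z)=\min(X+Y/z)$ over a set of nonnegative pairs $(X,Y)$, with the minimum finite and attained for every $z>0$. Put*

$$\pi(\xi)=\inf\{z>0:\kappa(z)\le\xi\},\qquad\inf\emptyset=\infty.$$

*Suppose that $\kappa(z_0)\le\xi_0$, and that minimizers at each $z\in[z_0,z_1]$ have $Y\ge m(z)$. Then, for $\xi$ uniform on $[0,\xi_0]$,*

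$$\mathbb E\big[\pi\,\mathbf 1\{\pi\le z_1\}\big]\ge\frac1{\xi_0}\int_{z_0}^{z_1}\frac{m(z)}z\,dz.$$

*Proof.* The function $\kappa$ is nonincreasing in $z$ and concave in $1/z$, hence locally Lipschitz. By the envelope theorem, $-\kappa'(z)\ge m(z)/z^2$ almost everywhere on $[z_0,z_1]$. Wherever $\kappa'(z)<0$, we have $\pi(\kappa(z))=z$. Substituting $\xi=\kappa(z)$ gives

$$\int_{\kappa(z_1)}^{\kappa(z_0)}\pi(\xi)\,d\xi=\int_{z_0}^{z_1}z\,(-\kappa'(z))\,dz\ge\int_{z_0}^{z_1}\frac{m(z)}z\,dz.$$

The interval of integration on the left lies in $[0,\xi_0]$, and $\pi\le z_1$ on it. ∎

## IV. Incentivizing a Population of Vendors

### A. Security Standards

The *class* of a vendor is $(i,j)=(\lfloor\log_2a\rfloor,\lfloor\log_2b\rfloor)$, so $i\ge0$ and $j\le i$. A *standard* assigns a requirement $P(i,j)\in[0,\infty]$ to each class and is nondecreasing in both coordinates.

Imagine a regulator who sees each vendor's class and grants an immediate waiver for investing $P(i,j)$. It obtains $\langle P\,\mathbf 1\{P\le w\}\rangle$. Define

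$$\Gamma=\max_P\,\langle P\,\mathbf 1\{P\le w\}\rangle.$$

Let $\Gamma_a$ and $\Gamma_b$ be the same maximum over standards that depend only on $i$ and only on $j$, respectively.

These quantities are computable in polynomial time. Rounding each requirement up to the next capacity in the population, or to $\infty$, loses nothing. The objective is then linear in the indicators that an occupied class has at least a given requirement, and all constraints are implications between these indicators. This is a maximum-weight closure problem, which reduces to a minimum cut [13].

**Theorem 1.** *For every population:*

*(i) Some audit that depends only on $x_0$ satisfies $I(A)\ge\Gamma/27$.*

*(ii) Every monotone audit satisfies $I(A)\le25\,\Gamma$. If the population is dyadic, every audit satisfies $I(A)\le6\,\Gamma$.*

*(iii) $\Gamma_a/3\le I_{\rm one}\le6\,\Gamma_a$ and $\Gamma_b/7\le I_{\rm stat}\le36\,\Gamma_b$.*

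The constants do not depend on the number of types, their ranges or their correlation. We prove the upper bounds first.

### B. What an Audit Cannot Exceed

In each case we construct a random standard under which every participant's expected contribution is a fixed fraction of its investment $M$. Summing over participants then bounds $I(A)$. Throughout, $(w,a,b)$ is a participant of class $(i,j)$, and $\pi$ is defined from the indicated cost curve as in Lemma 4.

*Monotone audits.* Take $\kappa_{ij}(z)=K(z;2^{i+1},2^j)$, and use the same $\xi$, uniform on $[0,2]$, for all classes. By Lemma 2, $P=\pi_{ij}(\xi)/10$ is a standard, and

$$\kappa_{ij}(2w)\le K(2w;2a,2b)\le2K(w;a,b)\le2.$$

The discount factor defining $\kappa_{ij}$ is $1-2^{j-i-1}>\alpha$, and its waiting cost is $2^jz>bz/2$. For $z\ge2w$, Lemma 3(ii) therefore allows $m(z)=(1-2w/z)M$. Lemma 4 on $[2w,10w]$ gives

$$\mathbb E[P\,\mathbf 1\{P\le w\}]\ge\frac M{20}\Big(\ln5-\frac45\Big)\ge\frac M{25}.$$

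*Dyadic populations.* Here $\rho=2^{j-i}$, so $\kappa_{ij}(z)=K(z;2^i,2^j)$ uses the vendor's own discount factor. Lemma 2 gives $\kappa_{ij}(2w)\le1$, and Lemma 3(i) allows $m(z)=M$ for $z\ge2w$. Take $\xi$ uniform on $[0,1]$ and the standard $P=\pi_{ij}(\xi)/(2e)$. Lemma 4 on $[2w,2ew]$ gives an expected contribution of at least $M/(2e)\ge M/6$. This completes (ii).

*One-shot audits.* Here $bN_\alpha=a(1-p_0(x_0))$, so participation and investment depend only on $(w,a)$. We may therefore replace every $b$ by $a$. The new population is dyadic, and its value of $\Gamma$ is the original $\Gamma_a$. Thus $I_{\rm one}\le6\Gamma_a$.

*Static audits.* Vendors with $a<2$ all have $i=0$. By (ii), they contribute at most $25\Gamma_b$.

For the other vendors take $\kappa_j(z)=\min_y[2^js(y)+y/z]$, which is nondecreasing in $j$. By Lemma 1, a participant has an optimal constant path $y\ge M$. Since $\varphi(y)\le1$ and $a\ge2$, equation (2) gives $bs(y)\le2\varphi(y)$. Hence $\kappa_j(2w)\le2$.

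If $z\ge2w$, no minimizer $y'$ in $\kappa_j(z)$ lies below $y$. Otherwise,

$$\frac{y-y'}w\le\varphi(y')-\varphi(y)\le b\big(s(y')-s(y)\big)\le\frac b{2^j}\,\frac{y-y'}z<\frac{y-y'}w.$$

Take $\xi$ uniform on $[0,2]$ and $P=\pi_j(\xi)/(2e)$. Lemma 4 on $[2w,2ew]$ gives an expected contribution of at least $M/(4e)\ge M/11$. Adding the two groups yields $I_{\rm stat}\le36\Gamma_b$.

### C. Implementing a Standard

Fix an optimal standard of the relevant kind and a vendor with $P\le w$. Write $\bar a=a/2^i$ and $\bar b=b/2^j$, both in $[1,2)$. We verify (3) for three audits.

*Screening stake.* Let $i(y)$ be the least occupied index with $P(i)>3y$. Use a one-shot audit with failure probability $\frac23\,2^{-i(y)}$, or zero if there is no such index.

For $y^*=P(i)/3$, we have $\varphi(y^*)\le\bar a/3<2/3$. For $y<y^*$, we have $\varphi(y)\ge2\bar a/3$. Since $y^*/w\le1/3$, condition (3) holds. Thus $I_{\rm one}\ge\Gamma_a/3$.

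*Screening urgency.* Let $j(y)$ be the least occupied index with $P(j)>7y$. Use a static audit with $s(y)=\frac34\,2^{-j(y)}$, or zero if there is no such index.

Put $y^*=P(j)/7$ and $v=3\bar b/4\in[\frac34,\frac32)$. Then $bs(y^*)\le v/2$, so $\varphi(y^*)<3/4$. For $y<y^*$ we have $bs(y)\ge v$, and (2) with $a\ge1$ gives

$$\varphi(y)-\varphi(y^*)\ge\int_{v/2}^v\frac{du}{(1+u)^2}=\frac1{3+v+2/v}\ge\frac{12}{77}.\tag{6}$$

Since $y^*/w\le1/7$, condition (3) holds. Thus $I_{\rm stat}\ge\Gamma_b/7$, which completes (iii).

*Screening both.* Split the occupied classes into nine groups by the residues of $i$ and $j$ modulo 3. Let $F$ be a group that contributes at least $\Gamma/9$. For $y\ge0$ and $t=0,1,\dots$, define

$$G^y(t)=\min\Big\{t,\ \min_{(i,j)\in F:\ P(i,j)\le3y}\frac{2^{-i}t+2^{-j}}8\Big\}.\tag{7}$$

This function is concave and nondecreasing in $t$, with $G^y(0)=0$ and $G^y(1)\le1$. Hence

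$$S_t(x)=G^{x_0}(t)-G^{x_0}(t-1),\qquad t\ge1,$$

defines an audit, which we call the *graded audit*. It measures the product once and draws the date of approval, possibly infinite, so that $\mathbb E\min(\tau,t)=G^{x_0}(t)$.

Summation by parts gives $\varphi(y)=b\,\mathbb E\,G^y(Z)$, where $Z$ is geometric on $\{1,2,\dots\}$ with mean $1/\rho$. In particular, $\varphi$ is nonincreasing for every vendor.

Take a vendor whose class lies in $F$, and put $y^*=P(i,j)/3$. Its own line appears in (7) at $y^*$, so

$$\varphi(y^*)\le(\bar a+\bar b)/8<1/2.\tag{8}$$

For $y<y^*$, every class $(i',j')$ appearing in (7) has a smaller requirement. By monotonicity of the standard, $i'\le i-3$ or $j'\le j-3$. Thus $G^y(t)\ge\min\{2^{-i}t,2^{-j}\}$. With $D=2^{i-j}$, this yields

$$\varphi(y)\ge b\,2^{-i}\,\mathbb E\min(Z,D)=\bar a(1-\alpha^D)\ge\bar a\big(1-e^{-\bar b/\bar a}\big).\tag{9}$$

The function $\bar a(1-e^{-\bar b/\bar a})-(\bar a+\bar b)/8$ is concave on $[1,2]^2$ and exceeds $0.38$ at all four corners. Therefore $\varphi(y)-\varphi(y^*)>0.38>y^*/w$, and (3) holds. The audit obtains at least a third of $\Gamma/9$. This proves (i) and completes the proof of Theorem 1. ∎

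### D. Consequences

**Corollary 1.** *If participation is mandatory, every monotone audit satisfies $I(A)\le175\,I_{\rm stat}$.*

*Proof.* All vendors have $i=0$, so $\Gamma=\Gamma_b$. Apply Theorem 1(ii) and (iii). ∎

Under a mandate, monotone audits thus gain only a constant factor from changing their tests or remembering scores. The retakes themselves can be worth much more.

**Example 1** (Retakes screen vendors). For $\ell=1,\dots,n$, take $w=2^\ell$, $a=1$ and $b=2^{\ell-n}$, with weight $2^{-\ell}$. Then $\Gamma_b=n$ and $\Gamma_a<2$. A static audit obtains at least $n/7$, while every one-shot audit obtains less than 12.

Theorem 1 also determines the value of *unrestricted* audits for an auditor with limited information.

**Corollary 2.** *Suppose the auditor knows only the joint distribution of capacity and class. Then the largest investment it can guarantee, over all audits, lies between $\Gamma/27$ and $6\Gamma$.*

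*Proof.* The graded audit and its guarantee use only this distribution. Moving every vendor to $(a,b)=(2^i,2^j)$ preserves the distribution and makes the population dyadic. ∎

The two hypotheses in Theorem 1(ii) cannot both be dropped. The next example adapts the construction of Hart and Nisan [10].

**Example 2** (A nonmonotone audit). Number the pairs $(r,u)$ with $1\le r\le m^2$ and $1\le u\le m$ lexicographically by $v=1,\dots,m^3$. Type $v$ has $a=1$, discount factor $\alpha_u=u/(2m)$, capacity $2^v$ and weight $2^{-v}$. All types share one class, so $\Gamma\le2$.

If $x_0=2^v/(6m^2)$, let $\tau=0$ with probability $(1+r/m^2-4\alpha_u^2)/6$, let $\tau=1$ with probability $8\alpha_u/6$, and otherwise let $\tau=\infty$. Any other $x_0$ never passes. Option $v$ gives

$$\mathbb E\alpha^\tau=\tfrac16\big[1+r/m^2+4\alpha^2-4(\alpha-\alpha_u)^2\big].$$

At $\alpha=\alpha_u$, this exceeds the value of every earlier option, and of never passing, by at least $1/(6m^2)$. Type $v$ therefore invests at least $2^v/(6m^2)$, and $I(A)\ge m/6$.

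### E. On the Accuracy of the Tests

The static and graded audits tolerate the Gaussian measurement noise considered in [1]. The noise also makes the tests continuous.

**Proposition 1.** *Let $h=\sigma\sqrt{2\ln(200\max(a/\rho))}$, with the maximum taken over the population. Run either audit with each measurement of $y$ replaced by $\max\{0,y+\sigma W+h\}$, where the $W$ are independent standard normals. Every vendor for which (3) was verified still participates and invests at least $y^*-2h$.*

*Proof.* Let $q=\mathbb P(\sigma W>h)\le\rho/(200a)$, and use tildes for the noisy audit. We claim that

$$\varphi(y+2h)-\tfrac1{200}\le\tilde\varphi(y)\le\varphi(y)+\tfrac1{200}.$$

In the graded audit, $\tilde\varphi$ is an average of the nonincreasing function $\varphi$, whose values lie in $[0,a]$. The error is thus at most $aq$. In the static audit, $p(y)-q\le\tilde p(y)\le p(y+2h)+q$, and $|\partial\varphi/\partial p|=b/(\rho+\alpha p)^2\le a/\rho$. This proves the claim.

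By the bounds in Section IV-C, both inequalities in (3) hold with slack at least $1/100$. Hence $y^*$ remains acceptable, and it is no worse than any $y<y^*-2h$. ∎

## V. Designing a Dynamic Audit Scheme

### A. Finite-Step Audits

Under voluntary participation, stake and urgency can vary independently, and Corollary 1 fails. The following test sequence shows why.

A *harmonic audit* fails the first test with probability $\varepsilon(x_0)$ and passes retake $t\ge1$ with probability $1/(2t)$. The delay after a first failure has a Sibuya distribution [14], and

$$bN_\alpha=b\,\varepsilon(x_0)\sum_{t\ge0}\binom{2t}t\Big(\frac\alpha4\Big)^t=\frac{b\,\varepsilon(x_0)}{\sqrt\rho}=\varepsilon(x_0)\sqrt{ab}.$$

It therefore screens the geometric mean of stake and urgency.

Fix $\eta\in(0,1)$ and a power of two $\Lambda\ge2$. For $1\le\ell\le n$ and integers $d\ge1$, define type $(\ell,d)$ by

$$w=2^\ell,\qquad a=g_\ell\Lambda^d,\qquad b=g_\ell\Lambda^{-d},\qquad\text{where }g_\ell=\eta^{-2\ell}.\tag{10}$$

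Let $\ell(y)$ be the largest $\ell\in\{1,\dots,n\}$ with $(1-\eta)2^\ell\le y$, or zero if there is none. Set $\varepsilon(y)=\eta^{2\ell(y)+1}$. At $y^*=(1-\eta)w$ we have $\varphi(y^*)=\eta$, while $\varphi(y)\ge1/\eta$ for $y<y^*$. By (3), this one audit induces every type in (10) to invest at least $(1-\eta)w$.

**Theorem 2.** *For all $k\ge1$, $n\ge2$ and $\eta\in(0,1)$, there is a dyadic population with $H=2^{n-1}$ and $\langle w\rangle=n$ such that a harmonic audit obtains at least $(1-\eta)n$, while every $k$-step audit obtains at most 17.*

The proof is in Appendix A. The resulting loss of order $\log H$ is the largest possible. Indeed, $I(A)\le\langle w\rangle$ for every audit. The best sharp threshold is a static audit that obtains $\Gamma_0=\max_yy\,\langle\mathbf 1\{w\ge y\}\rangle$, and integrating $\langle\mathbf 1\{w\ge y\}\rangle$ over $y$ gives $\langle w\rangle\le(1+\ln H)\Gamma_0$.

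Theorem 2 is consistent with the truncation theorem of [1], which holds $\alpha$ fixed. It shows that no fixed number of steps gives a constant-factor investment guarantee over all populations.

### B. Two-Step Audits with Few Types

The population in Theorem 2 has many types. With few types, the better of a one-shot and a static audit already does well. Both are two-step audits.

**Theorem 3.** *For every population with $n$ types and every audit,*

$$I(A)\le2\sqrt{n\,I_{\rm one}\,I_{\rm stat}}.$$

*This inequality is tight up to a universal constant, even when $A$ is a test sequence.*

*Proof.* Order the participants by investment. For participant $v$, write $N_v,M_v$ for the values of its optimal path, and put $f_v=b_vw_v$ and $\theta_v=a_vw_v$. Then $C_v:=f_vN_v+M_v\le w_v\le\theta_v$.

First take a subsequence along which $\alpha$ is nondecreasing. Use the one-shot audit with failure probability

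$$\varepsilon(y)=\min\big(\{1\}\cup\{\rho_uN_u:M_u\le y\}\big),$$

where $u$ ranges over the subsequence. A member $v$ has cost $\theta_v\varepsilon(y)+y$, which is at most $C_v$ at $y=M_v$. For $y<M_v$, the cost is at least $C_v$. This is clear if $\varepsilon(y)=1$. Otherwise the minimizing $u$ has $\alpha_u\le\alpha_v$, and Lemma 2 gives $\theta_v\rho_uN_u+M_u\ge C_v$. So every member participates and invests at least $M_v$.

Next take a subsequence along which $\alpha$ is nonincreasing. Use the static audit with

$$s(y)=\min\big(\{\infty\}\cup\{N_u:M_u\le4y\}\big).$$

A member $v$ has cost $\psi(s(y))+y$, where $\psi(s)=f_vs/(1+\rho_vs)$. For $y<M_v/4$, put $\bar s=\min\{s(y),1/\rho_v\}$. Then $f_v\bar s+4y\ge C_v$, either because $f_v\bar s=\theta_v$ or by the first inequality of Lemma 2. The slope of $\psi$ is at least $f_v/4$ on $[0,1/\rho_v]$, so

$$\psi(s(y))+y\ge\psi(N_v)+M_v/4.$$

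The right side is at least the cost of investing $M_v/4$, and it is at most $C_v$. So every member participates and invests at least $M_v/4$.

We now use the weighted Erdős–Szekeres inequality [15], with its known square-packing proof [16]. Let $z_v$ be $M_v$ times the weight of $v$. Let $X_v$ and $Y_v$ be the largest sums of $z$ over subsequences of the first and second kind that end at $v$. If $u$ precedes $v$, then $X_v\ge X_u+z_v$ or $Y_v\ge Y_u+z_v$. The squares $(X_v-z_v,X_v)\times(Y_v-z_v,Y_v)$ are therefore disjoint. By the two constructions above, they lie in $[0,I_{\rm one}]\times[0,4I_{\rm stat}]$. Hence

$$\Big(\sum_vz_v\Big)^2\le n\sum_vz_v^2\le4n\,I_{\rm one}I_{\rm stat}.$$

For tightness, let $n=r^2$, and let $d(\cdot)$ be a permutation of $\{1,\dots,n\}$ with no monotone subsequence longer than $r$. Take the types $(\ell,d(\ell))$ of (10), with weights $2^{-\ell}$, $\eta=1/2$ and $\Lambda\ge2g_n$. The harmonic audit obtains at least $n/2$.

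Here $i$ increases and $j$ decreases with $d$. Fix a standard that depends on one index. For each integer $u\ge0$, the types with $P/w\in(2^{-u-1},2^{-u}]$ have requirements strictly increasing in $\ell$, so they form a monotone subsequence of $d(\cdot)$. They contribute at most $r2^{-u}$. Thus $\Gamma_a,\Gamma_b\le2r$, and Theorem 1 gives $I_{\rm one}\le12r$ and $I_{\rm stat}\le72r$. ∎

### C. General Monotone Audits

Every vendor weakly prefers a higher grade in the graded audit. That audit need not be monotone, however, because a higher grade can make a very long delay more likely. Forbidding this has a small but unbounded cost.

**Theorem 4.** *For every population, some monotone audit obtains at least $\Gamma/(18L)$, where $L=\lceil\log_2(8\log_2H+16)\rceil$. Conversely, there are dyadic populations with arbitrarily large $H$ on which every monotone audit obtains at most $40\,\Gamma/\log_2\log_2H$.*

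The proof is in Appendix B.

## VI. Conclusion

We related the design of an audit for unknown vendors to a static problem: choosing a security standard that rises with stake and urgency. The risk of rejection implements the first dependence, and the delay of retesting implements the second. A mandate gives all vendors the same stake, which is why one repeated test is then within a constant of every monotone audit. A voluntary waiver makes stake private, and the whole distribution of the waiting time becomes a useful instrument.

We have not optimized the constants, and the best constant in Corollary 1 is not determined here. Nor have we characterized the value of test sequences for each voluntary population. Finally, our objective counts the investment of participants. Maximizing the net gain over what they would have invested under liability is a different problem, to which these multiplicative bounds do not directly apply.

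## Appendix: Complete Proofs for Section V

### A. Proof of Theorem 2

Put $J=3n(n+2)$ and $\zeta=2^{-n}/g_n$. Choose a power of two $\Lambda>\max\{8/\zeta,2k\}$. Take all types (10) with $d\le J$, and give type $(\ell,d)$ weight $2^{-\ell}/J$. This population is dyadic, $\langle w\rangle=n$, and $\alpha^k\ge1/2$ for every type. The bound for the harmonic audit was proved in Section V-A.

Fix a $k$-step audit. Call a path *settled* if it is constant from time $k$ on. Apply the decomposition of Lemma 1 to the part of a path that starts at time $k$. It shows that every optimal path can be replaced by a settled optimal path that invests at least as much.

For a settled path, define four quantities that do not depend on the type:

$$m=\sum_{t\le k}S_t(x_t-x_{t-1}),\qquad u_1=\sum_{t<k}S_{t+1},\qquad u_2=S_k,\qquad u_3=\sum_{t\ge k}S_{t+1}.$$

Expression (2) lies between $\frac12\min\{a,bs\}$ and $\min\{a,bs\}$. Since $\alpha^k\ge1/2$, it follows that

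$$\frac m2\le M_\alpha\le m,\qquad\frac Q4\le bN_\alpha\le Q,\qquad\text{where }Q=bu_1+\min\{au_2,bu_3\}.\tag{11}$$

For each *budget* $y\in\{1,2,4,\dots,2^{n+1}\}$, let $U_r(y)$ be the infimum of $u_r$ over settled paths with $m\le y$. Put

$$\lambda_y(d)=U_1(y)\Lambda^{-d}+\min\{U_2(y)\Lambda^d,\ U_3(y)\Lambda^{-d}\}.$$

Take three paths that approach these three infima. By monotonicity, their pointwise maximum has $m\le3y$ and does at least as well on each $u_r$. Comparing an optimal path with this maximum and using (11), we find that type $(\ell,d)$ satisfies

$$M\le wg_\ell\lambda_y(d)+3y\quad\text{for every budget }y.\tag{12}$$

If this type participates, its settled optimal path has $m\le2w$ and $Q\le4$. Since $g_\ell\ge1$,

$$\lambda_{2w}(d)\le4.\tag{13}$$

Call $d$ *exceptional* if $\lambda_y(d)\in[\zeta,4]$ for some budget $y$. In that case, one of $U_1(y)\Lambda^{-d}$, $U_2(y)\Lambda^d$ and $U_3(y)\Lambda^{-d}$ lies in $[\zeta/2,4]$. Because $\Lambda>8/\zeta$, each of them does so for at most one $d$. There are thus at most $3(n+2)$ exceptional values. Each contributes at most $n/J$, so together they contribute at most 1.

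Now let $d$ be nonexceptional, and suppose some type $(\ell,d)$ participates. By (13), every such participant has $\lambda_{2w}(d)<\zeta$. Let $y$ be the least budget with $\lambda_y(d)<\zeta$. Every such participant then has $w\ge y/2$, and (12) gives $M\le1+3y\le4y$. The contribution of $d$ is at most

$$\frac{4y}J\sum_{\ell:\,2^\ell\ge y/2}2^{-\ell}\le\frac{16}J.$$

Summing over $d$ gives $I(A)\le17$. ∎

### B. Proof of Theorem 4

*Construction.* Take an optimal standard whose finite values are capacities, and round these values down to powers of two. This keeps at least half of $\Gamma$ and leaves $n\le\log_2H+2$ finite values. In particular, $n2^{-L}\le1/8$.

Split the occupied classes by $i\bmod3$ and $j\bmod L$, and let $F$ be a group that contributes at least $\Gamma/(6L)$. Define $G^y$ as in (7), but with the lines $2^{-i}t/8+2^{-j-L}$. Put $S_t^y=G^y(t)-G^y(t-1)$ and

$$\hat S_t(x)=\max_{y\ge x_0}S_t^y.$$

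This is a monotone audit.

Take a vendor with class $(i,j)\in F$ and $P\le w$, and put $y^*=P/3$. For $y<y^*$, every line present has $i'\le i-3$ or $j'\le j-L$. So (9) holds for $S^y$, and hence for the larger $\hat S$.

As $y$ ranges over $[y^*,\infty)$, there are at most $n$ distinct sequences $S^y$. Each is nonincreasing in $t$, so

$$\sum_{t\ge1}\big(S_t^y-2^{-i}/8\big)^+=\sup_t\big(G^y(t)-2^{-i}t/8\big)\le2^{-j-L}.$$

Under $\hat S$, therefore,

$$\varphi(y^*)\le\bar a/8+n2^{-L}\,\bar b\le(\bar a+\bar b)/8,$$

which is (8). Condition (3) follows as before, and the audit obtains at least $\Gamma/(18L)$.

*Converse.* Now let $L\ge1$ be any integer and put $n=4^L$. For $0\le i<n$ and $-n\le j<0$, take the type

$$a=2^i,\qquad b=2^j,\qquad w=2^{(j+n)n+i},$$

with weight $1/w$. The population is dyadic, and $\log_2\log_2H<4L$. The capacities themselves form a standard, so $\Gamma=n^2$.

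Fix a monotone audit. Let $\nu_{ij}=M/w\le1$ for participants, and let $\nu_{ij}=0$ otherwise. We claim that, for every participant $(i,j)$,

$$\sum_{j'>j,\ i'\le i}2^{j-j'}\nu_{i'j'}\le8.\tag{14}$$

Consider a participant $(i',j')$ in this sum, with capacity $w'$ and investment $M'$. It is less patient than $(i,j)$. Put $z'=2^{j'-j}w'$. By Lemma 3(ii), a minimizer in $K(2z';a,b)$ invests at least $M'/2$. Using the same path at $4z'$ gives

$$K(2z';a,b)-K(4z';a,b)\ge\frac{M'}{8z'}=\frac{2^{j-j'}\nu_{i'j'}}8.$$

The numbers $z'$ are distinct powers of two larger than $w$, so the intervals $(2z',4z')$ are disjoint. The function $K(\cdot\,;a,b)$ is nonnegative and nonincreasing, and $K(w;a,b)\le1$. Summing the decrements proves (14).

Regard $i$ as a column and $j$ as a row. Split the rows into $\lceil n/L\rceil$ blocks of at most $L$ consecutive rows. Within a block, at most $n$ participants have the smallest $j$ among the participants in their column. Every other participant in the block appears in (14) for the participant with the largest $i$ in some earlier row of the block, with coefficient at least $2^{-L}$.

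Each block therefore contributes at most $n+8L2^L\le5n$. Hence

$$I(A)\le\frac{10n^2}L\le\frac{40\,\Gamma}{\log_2\log_2H}.\qquad∎$$
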